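# Convergence of an Augmented Lagrangian Decomposition Method for Chance-Constrained Optimization under Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bai, Sun, and Zheng proposed an augmented Lagrangian decomposition method for joint chance-constrained problems with finitely many scenarios. Their convergence theorem assumes that the generated multipliers are bounded and have square-summable increments. We derive both properties for problems with Lipschitz gradients and concave constraint functions under a linear independence condition. For affine constraints on a polytope, this condition holds for all right-hand sides outside finitely many hyperplanes. We require a large fixed penalty $\rho$, a proximal term scaled with $\rho$, a step size in a range $c_0/\rho^2\le\kappa\le\kappa_0$, and a starting point whose infeasibility is below an explicit threshold. Every accumulation point is then strongly stationary, hence a local minimizer if the objective is convex, and a residual of $\epsilon$ is reached in $O(\epsilon^{-2})$ iterations. The whole sequence converges for semialgebraic data, and it converges R-linearly for a quadratic objective with affine constraints on a polytope. Examples show that neither bound on $\kappa$ can be removed. For a single affine chance constraint on a polytope, under a positive independence condition, linear independence is also necessary if the multiplier assumption is to be attainable for all objectives, probabilities, and risk levels.

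**Key words:** chance-constrained optimization; finite discrete distribution; alternating direction method of multipliers; strong stationarity; linear convergence

## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad \mathbb P\{g(x,\xi)\ge0\}\ge1-\alpha,\quad x\in X.\tag{P}$$

Here $X\subset\Re^n$ is compact and convex, $\alpha\in(0,1)$, and $f$ is continuously differentiable and possibly non-convex. The components $g_1,\dots,g_m$ of $g$ are concave and continuously differentiable in $x$. We suppose throughout that (P) is feasible and that the following holds.

**(A1)** The vector $\xi$ takes the values $\xi^1,\dots,\xi^N$ with probabilities $p_1,\dots,p_N$.

Bai et al. (2021) solve (P) by an alternating direction method of multipliers (ADMM). An iteration consists of one 0-1 knapsack problem, one proximal problem over $X$, and a multiplier update. For affine $g$ and equal probabilities, their Theorem 1 states that accumulation points are Clarke stationary, provided that

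$$\{\lambda^k\}\text{ is bounded}\qquad\text{and}\qquad\sum_k\|\lambda^{k+1}-\lambda^k\|^2<\infty.\tag{1}$$

Condition (1) concerns the output of the method, and it already implies asymptotic feasibility. Their theorem leaves open for which problems and parameters it holds.

Later work on (P) has mostly turned to other algorithms. Wang et al. (2023) analyze a proximal difference-of-convex (DC) method from a feasible start under a generalized Mangasarian–Fromovitz condition. They obtain complexity bounds and, under the Kurdyka–Łojasiewicz property, convergence to a KKT point of a DC reformulation. Such a point may admit a feasible descent direction. Li et al. (2026) develop penalty DC methods for convex objectives that need no feasible start. They also show that local minimizers of their lifted formulation need not give local minimizers of (P). Zhou et al. (2022) prove fast local convergence of a Newton method. The safeguarded method of Jia et al. (2023) covers non-convex constraint sets, but its penalty may grow and its guarantee is M-stationarity.

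General results on non-convex ADMM do not yield (1). Li and Pong (2015) and Wang et al. (2019) need a smooth block, whereas both blocks here are constrained. The closest result is due to Lin et al. (2026). They prove convergence and $O(\epsilon^{-2})$ complexity of fixed-penalty ADMM with two nonsmooth blocks and unit step size, under a subtransversality condition. Their constraint set must be prox-regular, and their other nonsmooth term must be Lipschitz and prox-regular. A chance constraint defines a union of orthants with reentrant corners, which is not prox-regular. This difference matters: with unit step size, the method of Bai et al. can cycle at such a corner even under linear independence.

Our results concern the method of Bai et al. with its updates unchanged. They need neither affine $g$ nor equal probabilities, except where stated.

- We prove (1) under Lipschitz gradients and linear independence, for suitable constant parameters and starting points. No strict complementarity or second-order condition is used, and the linear independence condition does not involve $f$.
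- We strengthen the conclusion to strong stationarity and, in the same setting, give an $O(\epsilon^{-2})$ complexity bound. We obtain whole-sequence convergence for semialgebraic data, and a linear rate for quadratic $f$, affine $g$, and polyhedral $X$.
- We show that both bounds on the step size are needed. For a class of single affine chance constraints, we show that linear independence is exactly the condition under which (1) is attainable for all objectives, probabilities, and risk levels.

Several ingredients come from earlier work. Multiplier functions go back to Glad and Polak (1979), and our Lyapunov function is in the spirit of the exact augmented Lagrangians of Di Pillo and Grippo (1979). Small dual steps were used by Hong and Luo (2017) and by Zhang and Luo (2020). Confining a fixed-penalty trajectory to a region of regularity also appears in Liu et al. (2026) and Lin et al. (2026). The passage from descent to convergence rates follows Attouch and Bolte (2009). Our main step is to show that the multiplier tracks one Lipschitz function of $x$, however often the knapsack problem changes the discarded scenarios.

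Section 2 sets up the decomposition and the linear independence condition. Section 3 contains the method and the convergence theorems. Section 4 examines the necessity of the assumptions, and Section 5 concludes.

## 2. Decomposition Formulation and Stationary Points

Put $G(x)=(g(x,\xi^1),\dots,g(x,\xi^N))\in\Re^{mN}$. For $y\in\Re^{mN}$, we write $y_i\in\Re^m$ for the block of scenario $i$ and $y_q$, with $q=(i,j)$, for a scalar entry. The columns of $\nabla G(x)$ are the gradients $\nabla G_q(x)$, and a subscript $J$ selects the indices $q\in J$. Define

$$p(S)=\sum_{i\in S}p_i,\qquad V(y)=\{i: y_i\not\ge0\},\qquad\mathcal C=\{y:p(V(y))\le\alpha\}.$$

A point $x\in X$ is feasible exactly when $G(x)\in\mathcal C$. Let $\mathcal S$ be the family of inclusion-maximal sets $S$ with $p(S)\le\alpha$. Then $\mathcal C$ is the union of the convex sets

$$\mathcal C_S=\{y:y_i\ge0\text{ for } i\notin S\},\qquad S\in\mathcal S.$$

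We write $P_A(w)$ for the set of points of $A$ nearest to $w$, and $\mathcal N_X$ for the normal cone of $X$. The stationarity residual is

$$e(x,\lambda)=\operatorname{dist}\big(0,\nabla f(x)-\nabla G(x)\lambda+\mathcal N_X(x)\big).$$

Let $d\le0$ be a lower bound of $G$ on $X$, and put $Y=\{y\in\mathcal C:y\ge d\}$. Problem (P) amounts to minimizing $f(x)$ over $(x,y)\in X\times Y$ subject to $y=G(x)$. Its augmented Lagrangian is

$$\mathcal L(x,y,\lambda)=f(x)+\lambda^T(y-G(x))+\frac\rho2\|y-G(x)\|^2.$$

Minimizing $\mathcal L$ over $y\in Y$ means projecting $G(x)-\lambda/\rho$ onto $Y$. Bai et al. (2021) reduce this to a 0-1 knapsack problem, which is solved by sorting when the probabilities are equal.

The following notion is strong stationarity for disjunctive programs (Flegel et al. 2007), written out for (P).

**Definition 1.** A feasible point $x^*$, with $V^*=V(G(x^*))$, is *strongly stationary* if there is $\lambda^*\ge0$ such that

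$$e(x^*,\lambda^*)=0,\qquad\lambda^*_qG_q(x^*)=0\ \text{ for all }q,\qquad\lambda_i^*=0\ \text{ whenever }p(V^*\cup\{i\})\le\alpha.$$

For comparison, let $p_i=1/N$ and $K=\lfloor N\alpha\rfloor$. Let $\chi(x)$ be the $(K+1)$st smallest of the numbers $\min_jG_{ij}(x)$, so that the chance constraint reads $\chi(x)\ge0$. (Bai et al. write the index as $K$, but $K$ violations are allowed.) Their stationarity condition is

$$0\in\nabla f(x^*)-\pi\,\partial\chi(x^*)+\mathcal N_X(x^*),\qquad\pi\ge0,\qquad\pi\chi(x^*)=0,\tag{2}$$

where $\partial\chi$ is the Clarke gradient.

**Lemma 1.** Let $x^*$ be strongly stationary. Then $\nabla f(x^*)^T(x-x^*)\ge0$ for all feasible $x$ near $x^*$. In particular, $x^*$ is a local minimizer if $f$ is convex. If the probabilities are equal, $x^*$ satisfies (2).

*Proof.* A feasible $x$ near $x^*$ violates every scenario in $V^*$. It therefore violates no scenario with $\lambda_i^*\ne0$. By concavity and $e(x^*,\lambda^*)=0$,

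$$0\le\lambda^{*T}G(x)\le(\nabla G(x^*)\lambda^*)^T(x-x^*)\le\nabla f(x^*)^T(x-x^*).$$

Now let the probabilities be equal. If $\lambda^*=0$, take $\pi=0$. Otherwise $|V^*|=K$, so $\chi(x)=\min\{G_{ij}(x):i\notin V^*,\ 1\le j\le m\}$ near $x^*$, and $\chi(x^*)=0$. Then $\partial\chi(x^*)$ is the convex hull of the active gradients in this minimum, and (2) holds with $\pi=\sum_q\lambda_q^*$. □

Condition (2) is strictly weaker. For $f=x_1+x_2$, $G=(x_1,x_2,1)$, $K=1$, and $X=[-1,1]^2$, the origin satisfies (2), although $(-1,0)$ is a feasible descent direction. The origin is also a KKT point of the DC reformulation of Wang et al. (2023).

Our main theorem uses two further assumptions on the data.

**(A2)** $\nabla f$ and $\nabla G$ are Lipschitz continuous on $X$.

**(A3)** For each feasible $\bar x$, with $J=\{q:G_q(\bar x)=0\}$, there is a Lipschitz matrix function $Z$, defined near $\bar x$, such that $\mathcal N_X(x)\subset\operatorname{range}Z(x)$ for all $x\in X$ near $\bar x$, and the columns of $[\nabla G_J(\bar x),Z(\bar x)]$ are linearly independent.

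Suppose $X$ is described by affine equations and convex inequalities with Lipschitz gradients. Then the usual linear independence constraint qualification implies (A3), with $Z$ formed from the gradients of the constraints of $X$ that are active at $\bar x$. For polytopes, the description of $X$ itself may be degenerate.

**Lemma 2.** Let $X$ be a polytope. Then (A3) holds if, at each feasible $\bar x$, the active gradients $\nabla G_q(\bar x)$ are linearly independent modulo $\operatorname{span}\mathcal N_X(\bar x)$. If $G(x)=Ax-\eta$, this independence holds at every $\bar x\in X$ unless $\eta$ lies in a finite union of hyperplanes determined by $A$ and $X$.

*Proof.* We have $\mathcal N_X(x)\subset\mathcal N_X(\bar x)$ near $\bar x$. So we may take $Z$ to be a constant basis of $\operatorname{span}\mathcal N_X(\bar x)$.

This span is the subspace orthogonal to the smallest face containing $\bar x$. For each face, and each $J$ such that the rows of $A_J$ are dependent modulo that subspace, fix $t\ne0$ with $A_J^Tt$ in the subspace. Then $t^TA_Jx$ is constant on the face. If $J$ is the active set at a point of the face, then $t^T\eta_J$ equals this constant. This gives finitely many hyperplanes. □

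To describe the admissible starting points, let

$$\delta_S=\min_{x\in X}\operatorname{dist}(G(x),\mathcal C_S),\qquad\delta^*=\min\{\delta_S:S\in\mathcal S,\ \delta_S>0\},$$

with $\min\emptyset=+\infty$. Always $\delta^*>0$. If some point of $X$ satisfies all scenarios, then $\delta^*=+\infty$.

**Lemma 3.** Let (A2) and (A3) hold.

(a) There is $s>0$ such that, for every $S\in\mathcal S$ with $\delta_S=0$, some $x_S\in X$ satisfies $G_{ij}(x_S)\ge s$ for all $i\notin S$ and all $j$.

(b) There are $\gamma,\delta_1>0$ and a Lipschitz map $\Lambda:X\to\Re^{mN}$ such that

$$\|\mu-\Lambda(x)\|\le\gamma\,e(x,\mu)$$

whenever $x\in X$, $y\in\mathcal C$, $\|y-G(x)\|\le\delta_1$, and $\mu_qy_q=0$ for all $q$.

*Proof.* (a) Take $\bar x\in X$ with $G(\bar x)\in\mathcal C_S$. Suppose no point of $X$ makes all $G_{ij}$ with $i\notin S$ positive. The theorem of the alternative for concave functions (Fan et al. 1957) gives a nonzero $\mu\ge0$, supported on these indices, with $\mu^TG\le0$ on $X$. Then $\mu^TG(\bar x)=0$. Hence $\mu$ is supported on the active set, and $\bar x$ maximizes $\mu^TG$ over $X$. Thus $\nabla G(\bar x)\mu\in\mathcal N_X(\bar x)$, contradicting (A3). Since $\mathcal S$ is finite, one $s$ serves for all $S$.

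(b) Fix a feasible $\bar x$ with active set $J$. Choose an open ball $U$ around $\bar x$ and $\varepsilon>0$ such that, on $U\cap X$:

- $|G_q|>\varepsilon$ for $q\notin J$;
- $\mathcal N_X\subset\operatorname{range}Z$;
- the least singular value of $W=[\nabla G_J,Z]$ is at least $\varepsilon$.

Let $\Xi(x)\in\Re^{mN\times n}$ have the first $|J|$ rows of $(W^TW)^{-1}W^T$ in the positions $J$, and zero rows elsewhere. Then $\Xi$ is bounded and Lipschitz on $U\cap X$. For $\mu$ supported on $J$ and $\nu\in\mathcal N_X(x)$,

$$\Xi(x)\big(\nabla G(x)\mu-\nu\big)=\mu.\tag{3}$$

Cover the compact feasible set by finitely many such balls $U_t$, with data $J_t,\varepsilon_t,\Xi_t$. Take Lipschitz functions $\psi_t$, compactly supported in $U_t$, whose sum equals one on a neighborhood of the feasible set. Choose $\delta_1\le\min_t\varepsilon_t$ so small that this neighborhood contains every $x\in X$ with $\operatorname{dist}(G(x),\mathcal C)\le\delta_1$. The map $\Xi=\sum_t\psi_t\Xi_t$ is Lipschitz on $X$.

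Let $x,y,\mu$ be as in the statement. If $\psi_t(x)\ne0$, then $y_q\ne0$ for $q\notin J_t$, so $\mu$ is supported on $J_t$. Hence (3) holds for the combined map $\Xi$. With $\Lambda=\Xi\nabla f$ we obtain

$$\Lambda(x)-\mu=\Xi(x)\big(\nabla f(x)-\nabla G(x)\mu+\nu\big)\qquad\text{for all }\nu\in\mathcal N_X(x).$$

Take $\gamma>0$ to be an upper bound of $\|\Xi\|$ on $X$. □

The estimate in (b) does not depend on which set $\mathcal C_S$ contains $y$. For this reason we will not need $\mathcal C$ to be prox-regular.

## 3. The Decomposition Method and Its Convergence

Let $\phi$ be continuously differentiable and strictly convex on $X$, and let

$$D_\phi(x,x')=\phi(x)-\phi(x')-\nabla\phi(x')^T(x-x').$$

We state the method without its stopping test. Ties in the subproblems may be broken arbitrarily.

**Algorithm 1** (Bai et al. 2021).

**Step 0.** Choose $\rho>0$, $\kappa>0$, $x^0\in X$, and $\lambda^0$. Set $k=0$.

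**Step 1.** Find $y^{k+1}\in P_Y(G(x^k)-\lambda^k/\rho)$.

**Step 2.** Find a minimizer $x^{k+1}$ of $\mathcal L(x,y^{k+1},\lambda^k)+D_\phi(x,x^k)$ over $X$.

**Step 3.** Put $r^{k+1}=y^{k+1}-G(x^{k+1})$ and $\lambda^{k+1}=\lambda^k+\kappa\rho r^{k+1}$. Increase $k$ by one and return to Step 1.

We use the notation

$$\Delta_k=\|x^{k+1}-x^k\|,\qquad\mu^k=\lambda^k+\rho\big(y^{k+1}-G(x^k)\big),\qquad\omega_k=e(x^{k+1},\mu^k)+\|r^{k+1}\|.$$

The first theorem keeps a hypothesis on the multipliers and needs neither (A2) nor (A3). By Lemma 1, it contains Theorem 1 of Bai et al. (2021).

**Theorem 1.** Suppose $\sum_k\|\lambda^{k+1}-\lambda^k\|^2<\infty$. If $(x^*,y^*,\lambda^*)$ is an accumulation point of Algorithm 1, then $x^*$ is strongly stationary.

The main theorem removes this hypothesis. It uses the following choice of $d$ and $\phi$.

**(A4)** The bound $d$ is strict, that is, $G_q(x)>d_q$ for all $q$ and all $x\in X$. There are $\theta,\Theta>0$, independent of $\rho$, such that for all large $\rho$ and all $x,x'\in X$,

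$$D_\phi(x,x')\ge\frac{\theta\rho}2\|x-x'\|^2,\qquad\|\nabla\phi(x)-\nabla\phi(x')\|\le\Theta\rho\|x-x'\|.$$

Under (A2), both kernels suggested by Bai et al., $\frac12x^THx$ and $\frac12x^THx-f(x)$, qualify if $H=\rho H_0$ with $H_0\succ0$.

**Theorem 2.** Let (A1)–(A4) hold, and fix $\delta_0\in[0,\delta^*)$ and $R\ge0$. There are positive constants $\rho_0,\kappa_0,c_0,c$ such that, whenever

$$\rho\ge\rho_0,\qquad\frac{c_0}{\rho^2}\le\kappa\le\kappa_0,\qquad\operatorname{dist}(G(x^0),\mathcal C)\le\delta_0,\qquad\|\lambda^0\|\le R,\tag{4}$$

every sequence generated by Algorithm 1 has the following properties.

(i) Condition (1) holds. More precisely, $\|\lambda^k\|\le c\rho$ and

$$\sum_k\|\lambda^{k+1}-\lambda^k\|^2\le c\kappa\rho(1+\rho\delta_0^2).$$

(ii) Every accumulation point of $\{x^k\}$ is strongly stationary, and is a local minimizer of (P) if $f$ is convex. The values $f(x^k)$ converge. If $x^0$ is feasible, their limit is at most $f(x^0)+c/\rho$.

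(iii) For all $k$ we have $y^{k+1}\in P_{\mathcal C}(y^{k+1}-\mu^k/\rho)$, and

$$\sum_k\omega_k^2\le c\Big(\rho+\frac1{\kappa\rho}\Big)(1+\rho\delta_0^2).$$

Thus $\omega_k\le\epsilon$ for all but $O(\epsilon^{-2})$ indices $k$.

(iv) If $X$ is semialgebraic and each of $f$ and the $G_q$ is semialgebraic or real analytic, then $\{(x^k,y^k,\lambda^k)\}$ converges. If $X$ is a polytope, $G$ is affine, and $f$ is a possibly non-convex quadratic, the convergence is R-linear.

We comment on the statement before proving it. Any fixed $\kappa\le\kappa_0$ satisfies the bounds in (4) once $\rho$ is large. Feasible starting points are always allowed, and if $\delta^*=+\infty$, every point of $X$ is allowed. The projection relation in (iii) is of the type used by Zhou et al. (2022). Together with $\omega_k=0$ it implies strong stationarity, by the argument for Theorem 1 below. For affine $G$, Step 2 is a convex problem when $\rho$ is large. For nonlinear $G$, the proofs use only that $x^{k+1}$ is a stationary point of that subproblem whose value is no larger than the value at $x^k$. The three test models of Bai et al. have the structure required for the linear rate in (iv).

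Both proofs start from two relations. Write $\mathcal L_k=\mathcal L(x^k,y^k,\lambda^k)$. Whenever $y^k\in Y$, Steps 1–3 give

$$\mathcal L(x^k,y^{k+1},\lambda^k)\le\mathcal L_k,\qquad\mathcal L_{k+1}\le\mathcal L_k-D_\phi(x^{k+1},x^k)+\kappa\rho\|r^{k+1}\|^2.\tag{5}$$

The optimality condition of Step 2 is

$$0\in\nabla f(x^{k+1})-\nabla G(x^{k+1})(\lambda^k+\rho r^{k+1})+\nabla\phi(x^{k+1})-\nabla\phi(x^k)+\mathcal N_X(x^{k+1}).\tag{6}$$

*Proof of Theorem 1.* By hypothesis, $\sum_k\|r^k\|^2<\infty$. By (5), the sequence $\mathcal L_k-\kappa\rho\sum_{j=1}^k\|r^j\|^2$ is nonincreasing for $k\ge1$. It has a convergent subsequence, so it converges, and $D_\phi(x^{k+1},x^k)\to0$. Strict convexity of $\phi$ and compactness of $X$ give $\Delta_k\to0$. Passing to the limit along the subsequence in Step 1 and in (6), we obtain

$$y^*=G(x^*)\in P_Y(y^*-\lambda^*/\rho),\qquad e(x^*,\lambda^*)=0.$$

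In particular, $x^*$ is feasible. The projection relation implies $\lambda^{*T}v\ge0$ whenever $y^*+tv\in Y$ for all small $t>0$.

Increasing an entry of $y^*$ stays in $Y$, so $\lambda^*\ge0$. Now let $q=(i,j)$ with $y_q^*>d_q$. Slightly decreasing $y^*_q$ stays in $Y$ if $y_q^*\ne0$, or if $p(V(y^*)\cup\{i\})\le\alpha$. In both cases $\lambda_q^*=0$.

Finally, if $y^*_q=d_q$, then $x^*$ minimizes $G_q$ over $X$, so $-\nabla G_q(x^*)\in\mathcal N_X(x^*)$. Replacing $\lambda_q^*$ by zero for all such $q$ therefore preserves $e(x^*,\lambda^*)=0$. The resulting multiplier satisfies Definition 1. □

For the proof of Theorem 2, take $s,\gamma,\delta_1,\Lambda$ from Lemma 3. Let $D$ be the diameter of $X$ and $L>0$ a Lipschitz constant of $\Lambda$. Let $a,F,\bar\Lambda>0$ bound $\|\nabla G\|,\|\nabla f\|,\|\Lambda\|$ on $X$. Fix $\delta\in(\delta_0,\delta^*)$ and $u>0$ with

$$u\le\min\Big\{\frac s2,\ \frac{\delta_1}4,\ \frac{\delta-\delta_0}3\Big\},\qquad G_q(x)-d_q\ge u\quad\text{for all }q\text{ and all }x\in X.$$

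None of these constants depends on $\rho$ or $\kappa$. Since

$$\lambda^k+\rho r^{k+1}=\mu^k+\rho\big(G(x^k)-G(x^{k+1})\big),\tag{7}$$

relation (6) and (A4) give

$$e(x^{k+1},\mu^k)\le(a^2+\Theta)\rho\Delta_k.\tag{8}$$

**Lemma 4.** There are $\rho_1,c_1>0$, independent of $\rho$ and $\kappa$, with the following property. If $\rho\ge\rho_1$, $\|\lambda^k\|\le u\rho$, and $\|y^{k+1}-G(x^k)\|\le\delta$, then $y^{k+1}\in P_{\mathcal C}(y^{k+1}-\mu^k/\rho)$, $\mu_q^ky_q^{k+1}=0$ for all $q$, and

$$\|\lambda^k+\rho r^{k+1}-\Lambda(x^{k+1})\|\le c_1\rho\Delta_k.\tag{9}$$

*Proof.* Write $x=x^{k+1}$, $y=y^{k+1}$, $\mu=\mu^k$, and $w=G(x^k)-\lambda^k/\rho=y-\mu/\rho$. The choice of $u$ gives $w\ge d$. Increasing entries preserves membership in $\mathcal C$, so every point of $P_{\mathcal C}(w)$ is at least $w$ and lies in $Y$. Hence $P_Y(w)=P_{\mathcal C}(w)$.

Choose $S\in\mathcal S$ containing $V(y)$. Then $y$ is the projection of $w$ onto $\mathcal C_S$. Consequently $\mu\ge0$, $\mu_i=0$ for $i\in S$, and $\mu_qy_q=0$ for all $q$. Moreover, $\delta_S\le\|y-G(x^k)\|<\delta^*$, so $\delta_S=0$.

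We first bound $\mu$. Lemma 3(a), concavity, and (8) give

$$s\|\mu\|\le\mu^TG(x_S)\le\mu^TG(x)+(\nabla G(x)\mu)^T(x_S-x)\le\mu^TG(x)+D\big(F+(a^2+\Theta)\rho\Delta_k\big).$$

Using $\mu^Ty=0$ and $\|\mu\|\le(u+\delta)\rho$, we also have

$$\mu^TG(x)=\mu^T\big(G(x)-G(x^k)\big)+\frac{\mu^T(\lambda^k-\mu)}\rho\le a(u+\delta)\rho\Delta_k+u\|\mu\|.$$

Since $u\le s/2$, it follows that

$$\|\mu\|\le B(1+\rho\Delta_k),\qquad B=\frac2s\max\{DF,\ D(a^2+\Theta)+a(u+\delta)\}.$$

Take $\rho_1\ge4(B+a)/\delta_1$, large enough for (A4) to apply. If $\|r^{k+1}\|\le\delta_1$, then Lemma 3(b) and (8) give

$$\|\mu-\Lambda(x)\|\le\gamma(a^2+\Theta)\rho\Delta_k.$$

Otherwise,

$$\delta_1<\|r^{k+1}\|\le\frac{\|\mu\|+\|\lambda^k\|}\rho+a\Delta_k\le\frac{\delta_1}2+(B+a)\Delta_k.$$

In this case $\rho\Delta_k\ge1$, and so $\|\mu-\Lambda(x)\|\le(2B+\bar\Lambda)\rho\Delta_k$. By (7), inequality (9) holds in both cases with

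$$c_1=a+\max\{\gamma(a^2+\Theta),\ 2B+\bar\Lambda\}.\qquad\square$$

We can now fix the range of step sizes:

$$\varepsilon_0=\frac{\theta u^2}{8\delta^2}\le\frac\theta{72},\qquad\kappa_0=\min\Big\{1,\frac{\varepsilon_0}{4c_1^2}\Big\},\qquad c_0=\frac{4L^2}{\varepsilon_0}.$$

Choose $y^0\in P_{\mathcal C}(G(x^0))$. It satisfies $y^0\ge G(x^0)$ and hence lies in $Y$. Define

$$E_k=\|\lambda^k-\Lambda(x^k)\|,\qquad\Psi_k=\mathcal L_k+\frac3\rho E_k^2,\qquad\sigma_k=\frac{\theta\rho}4\Delta_k^2+\frac\kappa\rho E_k^2.$$

**Lemma 5.** If the hypotheses of Lemma 4 hold at iteration $k$ and $c_0/\rho^2\le\kappa\le\kappa_0$, then

$$E_{k+1}^2\le(1-\kappa)E_k^2+\varepsilon_0\rho^2\Delta_k^2,\qquad\kappa\rho\|r^{k+1}\|^2\le2\sigma_k,\qquad\Psi_{k+1}\le\Psi_k-\sigma_k.\tag{10}$$

*Proof.* Put $h=c_1\rho+L/\kappa$. The two bounds on $\kappa$ give

$$\kappa h^2\le2\kappa c_1^2\rho^2+\frac{2L^2}\kappa\le\varepsilon_0\rho^2.$$

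Step 3 can be written as $\lambda^{k+1}=(1-\kappa)\lambda^k+\kappa(\lambda^k+\rho r^{k+1})$. By (9),

$$E_{k+1}\le(1-\kappa)(E_k+L\Delta_k)+\kappa c_1\rho\Delta_k\le(1-\kappa)E_k+\kappa h\Delta_k.$$

Convexity of the square yields the first inequality in (10).

Again by (9), $\rho\|r^{k+1}\|\le E_k+h\Delta_k$. Hence

$$\kappa\rho\|r^{k+1}\|^2\le\frac{2\kappa}\rho E_k^2+2\varepsilon_0\rho\Delta_k^2\le2\sigma_k.$$

Combining these estimates with (5) and (A4), we get

$$\Psi_{k+1}-\Psi_k\le-\Big(\frac\theta2-5\varepsilon_0\Big)\rho\Delta_k^2-\frac\kappa\rho E_k^2\le-\sigma_k.\qquad\square$$

*Proof of Theorem 2.* Let $f_{\min}=\min_Xf$. Completing the square and using $\|\lambda^k\|^2\le2E_k^2+2\bar\Lambda^2$, we have, for every $k$,

$$\Psi_k\ge f_{\min}-\frac{\|\lambda^k\|^2}{2\rho}+\frac3\rho E_k^2\ge f_{\min}-\frac{\bar\Lambda^2}\rho.$$

The total possible decrease of $\Psi_k$ is therefore at most

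$$\Gamma:=\Psi_0-f_{\min}+\frac{\bar\Lambda^2}\rho\le\frac{\rho\delta_0^2}2+FD+R\delta_0+\frac{3(R+\bar\Lambda)^2+\bar\Lambda^2}\rho.\tag{11}$$

Choose $\rho_0\ge\max\{1,\rho_1,2(R+2\bar\Lambda)/u\}$ so large that the right side of (11) is at most $\rho(\delta_0+u)^2/2$ for all $\rho\ge\rho_0$.

We show by induction that the hypotheses of Lemma 4 hold at every iteration. Suppose that $\|\lambda^k\|\le u\rho$ and that (10) holds at all earlier iterations. This is true for $k=0$. Put $\hat r=\|y^{k+1}-G(x^k)\|$. By (5),

$$f_{\min}-u\rho\hat r+\frac\rho2\hat r^2\le\mathcal L(x^k,y^{k+1},\lambda^k)\le\Psi_k\le\Psi_0.$$

Thus $(\hat r-u)^2\le u^2+(\delta_0+u)^2$, and so $\hat r\le\delta_0+3u\le\delta$. Lemmas 4 and 5 now give (10) at iteration $k$. Summing its last inequality yields

$$\sum_{j\le k}\Delta_j^2\le\frac{4\Gamma}{\theta\rho}\le\frac{2\delta^2}\theta.$$

Its first inequality then gives $E_{k+1}^2\le E_0^2+u^2\rho^2/4$. Therefore

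$$\|\lambda^{k+1}\|\le R+2\bar\Lambda+\frac{u\rho}2\le u\rho.$$

This completes the induction. In particular, (10) holds for all $k$, and $\sum_k\sigma_k\le\Gamma$.

(i) By (10),

$$\sum_k\|\lambda^{k+1}-\lambda^k\|^2=\kappa^2\rho^2\sum_k\|r^{k+1}\|^2\le2\kappa\rho\Gamma.$$

Now use (11) and the bound $\|\lambda^k\|\le u\rho$.

(ii) The iterates are bounded, so the first assertion follows from (i), Theorem 1, and Lemma 1. The sequence $\Psi_k$ decreases to a limit $\Psi^*$. Since $r^k\to0$ and $E_k\to0$, we have $f(x^k)\to\Psi^*$. For feasible $x^0$,

$$\Psi^*\le\Psi_0\le f(x^0)+\frac{3(R+\bar\Lambda)^2}\rho.$$

(iii) The projection relation is part of Lemma 4. By (8) and (10),

$$\omega_k^2\le\Big(\frac{8(a^2+\Theta)^2\rho}\theta+\frac4{\kappa\rho}\Big)\sigma_k.$$

Sum over $k$ and use (11).

(iv) In this part, constants may depend on $\rho$, $\kappa$, and the sequence. For an index set $J$, define

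$$\ell_J(x,\mu_J)=f(x)-\mu_J^TG_J(x)+\iota_X(x),$$

where $\iota_X$ is the indicator function of $X$. Under the first hypothesis of (iv), $\ell_J$ is subanalytic, has a closed domain, and is continuous on that domain. By Bolte et al. (2007, Theorem 3.1), for each critical point $\bar v$ there are $\tau\in[\frac12,1)$ and $c'>0$ such that

$$\max\{\ell_J(v)-\ell_J(\bar v),0\}^\tau\le c'\operatorname{dist}(0,\partial\ell_J(v))\tag{12}$$

for all $v$ in the domain near $\bar v$. Here $\partial$ is the limiting subdifferential. Under the second hypothesis, $\ell_J$ is a quadratic function plus the indicator of a polyhedron. For such functions, (12) holds with $\tau=\frac12$ (Li and Pong 2018, Corollary 5.2).

Let $J_k$ be the support of $\mu^k$, and put $v^k=(x^{k+1},\mu^k_{J_k})$. Since $y^{k+1}$ vanishes on $J_k$,

$$\operatorname{dist}(0,\partial\ell_{J_k}(v^k))\le\omega_k=O(\sqrt{\sigma_k}).$$

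For the same reason,

$$\Psi_{k+1}-\ell_{J_k}(v^k)=(\lambda^{k+1}-\mu^k)^Tr^{k+1}+\frac\rho2\|r^{k+1}\|^2+\frac3\rho E_{k+1}^2=O(\sigma_k),$$

where the last estimate follows from (7) and (10).

For each $J$, the accumulation points of $\{v^k:J_k=J\}$ thus form a compact set of critical points of $\ell_J$ with value $\Psi^*$. Cover these finitely many compact sets by finitely many neighborhoods on which (12) holds, and let $\tau$ be the largest exponent used. With $t_k=\Psi_k-\Psi^*$, we obtain $t_{k+1}=O(\sigma_k^{1/(2\tau)})$. Since $\sigma_k\le t_k-t_{k+1}\to0$, there is $c''>1$ such that, for all large $k$,

$$t_k\le c''(t_k-t_{k+1})^{1/(2\tau)}.\tag{13}$$

If $t_k>0$, concavity of $t^{1-\tau}$ and (13) give

$$t_k^{1-\tau}-t_{k+1}^{1-\tau}\ge(1-\tau)t_k^{-\tau}(t_k-t_{k+1})\ge(1-\tau)(c'')^{-\tau}\sqrt{\sigma_k}.$$

If $t_k=0$, then $\sigma_j=0$ for all $j\ge k$. In either case, $\sum_{j\ge k}\sqrt{\sigma_j}=O(t_k^{1-\tau})$.

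The quantities $\Delta_k$, $\|\lambda^{k+1}-\lambda^k\|$, and $\|r^{k+1}\|$ are all $O(\sqrt{\sigma_k})$. Hence $x^k$, $\lambda^k$, and $y^k=G(x^k)+r^k$ converge. When $\tau=\frac12$, inequality (13) gives $t_{k+1}\le(1-1/c'')t_k$, so the convergence is R-linear. □

Strong stationarity can be reached without knowing the constants in (4).

**Corollary 1.** Let (A1)–(A4) hold with $\phi=\frac\rho2\|x\|^2$, and let $\operatorname{dist}(G(x^0),\mathcal C)<\delta^*$. Run Algorithm 1 with $\kappa=1/\rho$. Double $\rho$ and restart from $(x^0,\lambda^0)$ as soon as $\|\lambda^k\|$ or $\sum_{j<k}\|\lambda^{j+1}-\lambda^j\|^2$ exceeds $\rho^2$. Then only finitely many restarts occur, and every accumulation point of $\{x^k\}$ in the last run is strongly stationary.

*Proof.* For large $\rho$, condition (4) holds and both bounds in Theorem 2(i) are $O(\rho)$, so no restart occurs. The last run satisfies (1), and Theorem 1 applies. □

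## 4. Necessity of the Assumptions

### 4.1. Linear independence

By Theorem 1, condition (1) cannot hold unless a strongly stationary point exists. Repeating a scenario can already rule this out. Take $f(x)=x$, $X=[-1,1]$, $G(x)=(x,x,1)$, equal probabilities, and $\alpha=0.4$. The feasible set is $[0,1]$. At each of its points, Definition 1 forces $\lambda^*=0$, and $e(x,0)>0$. Hence (1) fails for every choice of parameters and starting point. The next result extends this observation.

**Proposition 1.** Let $m=1$, let $G$ be affine, and let $X$ be a polytope. Suppose that, at every $x\in X$, no nontrivial nonnegative combination of the active gradients lies in $\operatorname{span}\mathcal N_X(x)$. Then the following are equivalent.

(a) At every $x\in X$, the active gradients are linearly independent modulo $\operatorname{span}\mathcal N_X(x)$.

(b) For every $f$ with Lipschitz gradient, and all $p$ and $\alpha$ for which (P) is feasible, some run of Algorithm 1 satisfies (1).

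(c) For every strongly convex quadratic $f$, and all $p$ and $\alpha$ for which (P) is feasible, a strongly stationary point exists.

*Proof.* Lemma 2 and Theorem 2, with a feasible start, show that (a) implies (b). Theorem 1 shows that (b) implies (c).

Suppose that (a) fails at $\bar x$. Write $a_i=\nabla G_i$ and $T=\operatorname{span}\mathcal N_X(\bar x)$. Let $I$ be a minimal set of active indices that is dependent modulo $T$. Then $\sum_{i\in I}t_ia_i\in T$, with all $t_i\ne0$. By hypothesis, both signs occur among the $t_i$. Put

$$v_+=\sum_{t_i>0}t_ia_i,\qquad v_-=\sum_{t_i<0}|t_i|a_i.$$

Minimality gives $v_+\notin T$. Since $\mathcal N_X(\bar x)$ is a convex cone, we can write $v_+-v_-=\nu_+-\nu_-$ with $\nu_\pm\in\mathcal N_X(\bar x)$. Define

$$v=v_+-\nu_+=v_--\nu_-,\qquad f(x)=v^T(x-\bar x)+\tfrac12\|x-\bar x\|^2.$$

Give each scenario in $I$ probability $(1-\varepsilon)/|I|$, and give the remaining scenarios total probability $\varepsilon$. Here $\varepsilon>0$ is small, or $\varepsilon=0$ if no scenarios remain. Take $\alpha=(1-\varepsilon)/|I|+\varepsilon$. The members of $\mathcal S$ are then the sets consisting of the complement of $I$ and one element of $I$.

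For every $S\in\mathcal S$, we have $G(\bar x)\in\mathcal C_S$. Moreover, $\mathcal C_S$ enforces all constraints with $t_i>0$ or all constraints with $t_i<0$. One of the two expressions for $v$ therefore gives $v^T(x-\bar x)\ge0$ on $\{x\in X:G(x)\in\mathcal C_S\}$. So $\bar x$ is the unique minimizer of $f$ on this set.

A strongly stationary point $x^*$ satisfies the KKT conditions of this convex problem for any $S\in\mathcal S$ containing $V(G(x^*))$. Hence $x^*=\bar x$. At $\bar x$, every scenario can be added to $V(G(\bar x))$ without exceeding $\alpha$, so the multiplier is zero. Thus $-v\in\mathcal N_X(\bar x)$ and $v_+\in T$, a contradiction. Therefore (c) fails. □

### 4.2. The upper bound on the step size

We show that no $\kappa\in(0,1]$ works for all data satisfying (A1)–(A4), however large $\rho$ is.

Take $X=[-1,1]^2$, $f=x_1+x_2$, $G=(x_1,x_2,1)$, equal probabilities, and $\alpha=0.4$. Let $d_q=-2$, $\phi=\frac{\theta\rho}2\|x\|^2$, and $\rho\ge4$. Assumptions (A1)–(A4) hold, and $\delta^*=+\infty$. Suppose that

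$$\frac2{2\theta+1}<\kappa\le1.$$

Put $h=1/(1+\theta)$ and $b=2\theta h/(2-\kappa)$. For a coordinate $i\in\{1,2\}$, consider two values of the pair $(t,\lambda)=(\rho x_i,\lambda_i)$:

$$\mathrm I=(-b,\ h+b),\qquad\mathrm{II}=(-b-h,\ h+(1-\kappa)b).$$

Start with one coordinate in each state and with $\lambda_3=0$. The value of $\lambda-t$ is $h+2b$ in state I and $2h+(2-\kappa)b$ in state II. The first value is larger, because the bound on $\kappa$ is equivalent to $\kappa b>h$. Step 1 therefore sets $\rho y_i=t-\lambda$ for the coordinate in state I and $y_i=0$ for the other one. It also sets $y_3=1$, so $\lambda_3$ stays zero.

The lower bounds $d$ and the constraint $x\in X$ are inactive. Steps 2 and 3 read

$$t^+=h(\theta t+\lambda+\rho y_i-1),\qquad\lambda^+=\lambda+\kappa(\rho y_i-t^+).$$

Substitution shows that I is mapped to II and II is mapped to I. The method thus alternates between two infeasible points forever, and (1) fails. The starting point has infeasibility $O(1/\rho)$, and $\|\lambda^0\|\le5$.

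In particular, the classical step $\kappa=1$ fails for $\theta=1$ and every $\rho\ge4$. Any other $\kappa\in(0,1)$ fails once $\theta$ is large enough. Xu and Wang (2026) found a related absence of a universal step size for three-block convex ADMM.

### 4.3. The lower bound on the step size

The order $\rho^{-2}$ in (4) cannot be improved. Let $x=(z,w)\in\Re^2\times\Re^2$ and $N=1$, and take

$$X=\{\|z\|\le1,\ \|w\|\le2\},\qquad G(x)=w,\qquad f(x)=z^Tw+6(w_1+w_2).$$

Let $d_q=-3$, $\phi=\frac\rho2\|x\|^2-f$, and $\rho\ge2$. Again (A1)–(A4) hold, and $\delta^*=+\infty$. We construct a nonconvergent run whenever $\kappa\rho^2<1$.

Put $t=\rho w$ and $l=\lambda-(6,6)$. As long as $\|l-t\|\le6$, Step 1 returns $y=0$. If also $\|w^+\|\le2$, Steps 2 and 3 become

$$2t^+=t+l-z,\qquad l^+=l-\kappa t^+,\qquad z^+=P_{\{\|z\|\le1\}}(z-t/\rho^2).\tag{14}$$

Identify $\Re^2$ with the complex plane. For $\zeta=e^{\mathrm i\beta}$, define

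$$\Phi(\beta)=2\zeta-1+\frac{\kappa\zeta}{\zeta-1}=\Big(2\cos\beta-1+\frac\kappa2\Big)+\mathrm i\Big(2\sin\beta-\frac\kappa2\cot\frac\beta2\Big).$$

Let $\beta_1=\arccos(1-\kappa/4)$. Then $\operatorname{Re}\Phi\ge1$ on $(0,\beta_1]$, and $\Phi(\beta_1)=1$.

On this interval, the number $1+1/(\rho^2\Phi(\beta))$ has real part greater than one. Its argument is $\beta/(\kappa\rho^2)+o(\beta)$ as $\beta\downarrow0$, and is zero at $\beta_1$. Since $\kappa\rho^2<1$, the argument equals $\beta$ for some $\beta\in(0,\beta_1)$. For this $\beta$, the sequences

$$z^k=\zeta^k,\qquad t^k=-\frac{\zeta^k}\Phi,\qquad l^k=\Big(1-\frac{2\zeta-1}\Phi\Big)\zeta^k$$

satisfy (14). They also satisfy $|t^k|\le1$ and $|l^k-t^k|\le5$, so they form a run of Algorithm 1. Its initial infeasibility is at most $1/\rho$, and $\|\lambda^0\|\le13$. Yet $\|\lambda^{k+1}-\lambda^k\|=\kappa/|\Phi|$ is a positive constant, so (1) fails.

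## 5. Conclusions

Under Lipschitz gradients and linear independence, the multiplier assumption of Bai et al. (2021) follows from a suitable choice of constant parameters and starting point. The method then has strongly stationary accumulation points and $O(\epsilon^{-2})$ complexity. It converges linearly for quadratic objectives with affine constraints on a polytope. The step size must be bounded both above and below, and linear independence cannot be weakened within the class covered by Proposition 1.

The constants in (4) depend on the conditioning of the constraints and may be conservative. We do not claim that they are polynomial in $N$. For non-convex objectives, the guarantee is strong stationarity and not local optimality. The behavior of the method from starting points with infeasibility at least $\delta^*$ remains open.
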